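\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AG}{\mathcal{A}}
\newcommand{\FI}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pt}[1]{\par\smallskip\noindent$\blacktriangleright$ \textit{#1}}

\title{Near-Tight Time-Independent Regret for Matching Markets\\ with Two Interviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching market with interviews, $n$ agents and $m\ge n$ firms learn their preferences from
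noisy screening that precedes each application. Mirfakhar, Wang, Xu, Beyhaghi and Hajiesmaili
showed that two interviews per round give centralized regret $O(nm^2/\Delta^2)$ at every horizon,
where $\Delta$ is a preference gap, and conjectured that the factor $nm^2$ is optimal. We lower the
bound to
\[
O\!\left(\frac{n\log n}{\Delta^2}+\frac{m\log(n/\Delta)}{\Delta}\right),
\]
which disproves the conjecture. The new rate is optimal within a factor $\log n$ for the regret of
an individual agent. It is optimal within a constant factor when each round is charged the largest
loss of any agent. We also attain the individual rate without a coordinator, up to an additive
$O(n\log(2/\delta))$, where $\delta$ is the smallest gap in the market. This decentralized guarantee
holds in general markets, is measured against the agent-optimal stable matching, and uses no public
feedback. The previous guarantee for general markets scaled as $n^4m^2$, was measured against the
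agent-pessimal matching, and required public vacancies.
\end{abstract}

\section{Introduction}\label{sec:intro}

A matching of agents to firms is \emph{stable} when no agent and firm would rather be with each
other than with their partners~\cite{GS}. If preferences must be learned from noisy outcomes, an
agent's regret is its cumulative shortfall relative to a stable partner~\cite{LMJ}. When only
matched pairs produce observations, regret grows logarithmically with the horizon~\cite{SBS}.
Mirfakhar et al.~\cite{MWXBH} added \emph{interviews}, a two-sided form of queried
hints~\cite{BGIKM}, and showed that regret then stays bounded. To our knowledge theirs are the best
bounds known in this model. This paper asks how small the bounded regret can be.

\hd{Model at a glance.}
In every round, each agent interviews up to two firms and may apply to one of them. An interview
gives both parties a sample of their value for each other. A firm either hires the applicant with
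the highest empirical mean or \emph{defers}, hiring nobody in that round. Neither side knows its
preferences in advance.

\hd{A guiding question and technical challenges.}
An agent needs about $m/\Delta^2$ rounds to evaluate all firms to accuracy $\Delta$.
\emph{Must the market pay constant regret per round for all that time?} Two obstacles stand in the
way of a better bound. (1)~\emph{Small errors have large effects on others.} An agent who overlooks
a slightly better firm loses little, but it may displace a rival who loses a constant.
(2)~\emph{Corrections must be coordinated.} Without a coordinator, an early mistake can leave the
market in a stable matching that is not agent-optimal. Restarting repairs this, but for bounded
regret the decision whether to restart must cost nothing when no restart is needed.

\begin{table}[t]
\centering\small
\caption{Regret of an individual agent. Here
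$\Phi(\Delta)=n\Delta^{-2}\log n+m\Delta^{-1}\log(n/\Delta)$. Earlier bounds are quoted with the gap
parameters of~\cite{MWXBH}.}\label{tab}
\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Setting & Source & Benchmark & Public feedback & Regret\\
\midrule
Centralized & \cite{MWXBH} & optimal & --- & $O(nm^2\Delta^{-2})$\\
 & Thm.~\ref{thm:cent} & optimal & --- & $O(\Phi(\Delta))$\\
\midrule
Decentr., $\alpha$-reducible & \cite{MWXBH} & unique & vacancies & $O(n^3m^2\Delta^{-2})$\\
Decentr., general & \cite{MWXBH} & pessimal & vacancies & $O(n^4m^2\Delta^{-2})$\\
 & Thm.~\ref{thm:dec} & optimal & none & $O(\Phi(\Delta)+n\log\frac2\delta)$\\
\midrule
Lower bound & Thm.~\ref{thm:low} & unique & any &
$\Omega(\frac n{\Delta^{2}}+\frac{m-n}{\Delta}\log\frac n\Delta)$\\
\bottomrule
\end{tabular}
\end{table}

\hd{Contributions.} Table~\ref{tab} compares the results with those of~\cite{MWXBH}.

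\pt{Centralized learning.}
We prove regret $O(\Phi(\Delta))$ (Theorem~\ref{thm:cent}). This improves
\cite[Theorem~3.1]{MWXBH} by a factor $\Omega(nm/\log n)$ for all parameter values, and it removes
$m$ from the $\Delta^{-2}$ term. The main idea is that an agent competes only for firms that are
clearly better than a large supply of substitutes. An agent who overlooks its stable partner then
bears a small loss itself and passes none on to others.

\pt{Decentralized learning.}
Nearly the same bound holds when an agent observes only its own samples and whether it was hired
(Theorem~\ref{thm:dec}). In every market, the matching almost surely settles on the agent-optimal
stable matching. One execution of our distributed Gale--Shapley procedure may last on the order of
$n^2$ rounds, but it costs each agent only $O(n)$ in expectation.

\pt{Optimality.}
We give lower bounds for all policies (Theorem~\ref{thm:low}). They match $\Phi(\Delta)$ for the
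worst-agent regret defined in Section~\ref{sec:model}. For individual regret they match up to
$\log n$, and up to a constant when $m\ge n/\Delta$. Our upper bound disproves the $nm^2$ conjecture
of~\cite{MWXBH}. It also shows that the $\Omega(nm\Delta^{-2})$ lower bound stated there does not
hold (Appendix~\ref{app:earlier}).

\section{Model and Preliminaries}\label{sec:model}

We use the model of~\cite{MWXBH}. There is a set $\AG$ of $n$ agents and a set
$\FI=\{f_1,\dots,f_m\}$ of firms, with $2\le n\le m$. Each pair $(a,f)$ has two unknown
distributions on $[0,1]$, with means $u_{a,f}$ for the agent and $u_{f,a}$ for the firm. All draws
are independent. No participant has two equal means. Let $\mu$ be the agent-optimal stable matching,
and put $u_a^*=u_{a,\mu(a)}$. Logarithms are natural, and implied constants are absolute.

\hd{Decision Process.} A round has three stages.

\pt{Interview stage.} Each agent interviews at most two firms, and both parties to an interview
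observe a draw from their own distribution. We write $\hat u_{f,a}$ for the average of all of $f$'s
interview samples of $a$ so far.

\pt{Application stage.} Each agent applies to at most one of the firms it has just
interviewed.\footnote{The model in~\cite{MWXBH} is phrased with at least two interviews. Its
algorithms interview a single firm when the applied firm and the round-robin firm coincide, and its
coordinated algorithm lets agents abstain. We allow the same.}
A firm either defers or hires its applicant with the largest $\hat u_{f,a}$, breaking ties in a fixed
order. A matched pair receives fresh draws as rewards. An unmatched agent receives $0$.

\pt{Feedback stage.} An agent learns whether it was hired. The decentralized algorithms
of~\cite{MWXBH} also receive a public list of vacancies or of hiring changes. Ours does not.

\hd{Regret and Gaps.}
Let $M_t$ be the matching in round $t$, and let $u_{a,\emptyset}=0$. Define
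\[
R_a(T)=\E\sum_{t\le T}\bigl(u_a^*-u_{a,M_t(a)}\bigr),\qquad
\Rmax(T)=\E\sum_{t\le T}\max_{a\in\AG}\bigl(u_a^*-u_{a,M_t(a)}\bigr)^+ .
\]
The first quantity is the optimal regret of~\cite{MWXBH}, which is at least their pessimal regret.
The second, the \emph{worst-agent regret}, is at least $\max_aR_a(T)$. The centralized proof
in~\cite{MWXBH} in fact bounds $\Rmax$.

\begin{definition}[Gap]\label{def:gap}
The gap $\Delta$ is the largest number in $(0,1]$ such that for all $a$ and $f$:
\begin{itemize}
\item[(G1)] if $u_{a,f}<u_a^*$, then $u_{a,f}\le u_a^*-\Delta$;
\item[(G2)] if $u_{a,f}>u_a^*$, then $u_{f,a}\le u_{f,\mu(f)}-\Delta$.
\end{itemize}
\end{definition}

In (G2), stability ensures that $f$ is matched and prefers its partner to $a$. The centralized bound
of~\cite{MWXBH} uses the smallest absolute difference $\Delta_0$ between a participant's value for
its partner in $\mu$ and its value for anyone else. Let $\delta$ be the smallest difference between
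any two means of one participant. Then $\delta\le\Delta_0\le\Delta$ and $\delta\le1/(m-1)$. Our
rate is
\[
\Phi(\Delta)=\frac{n\log n}{\Delta^2}+\frac{m\log(n/\Delta)}{\Delta}.
\]
It decreases in $\Delta$, and $m\log n\le\Phi(\Delta)=O(m\Delta^{-2}\log n)$.

\subsection{Algorithmic Paradigms and Preliminaries}\label{sec:plans}

A \emph{centralized} policy sees all observations and directs all actions. In a
\emph{decentralized} policy, the participants know $n$, $m$, the firm labels and the round number,
and each follows a prescribed rule based on its own observations. A firm sees who interviews with it
and who applies. Our algorithms do not know $T$, $\Delta$ or $\delta$.

In both algorithms an agent spends one interview on the firm to which it applies. It uses the other,
its \emph{spare interview}, to compute a plan. Time is divided into epochs $\ell=1,2,\dots$, with
parameters
\[
\eps_\ell=2^{-\ell},\qquad \lambda_\ell=\lceil\log(n^28^\ell)\rceil,\qquad
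B_\ell=1800\,m\lambda_\ell4^\ell,\qquad q_\ell=\lfloor B_\ell/(8n)\rfloor .
\]
In the first $2B_\ell$ rounds of epoch $\ell$, each agent $a$ does the following, using fresh
samples throughout and breaking ties by label.

\pt{Screening ($B_\ell$ rounds).}
This is the halving method of~\cite{EMM,KS}. Start from $Q_0=\FI$. While $|Q_r|>8n$, put
$e_r=\frac{\eps_\ell}{8}(\frac34)^r$, interview each firm of $Q_r$ exactly
$\lceil(\lambda_\ell+r)/(2e_r^2)\rceil$ times, and let $Q_{r+1}$ consist of the
$\lceil|Q_r|/2\rceil$ firms with the largest sample means. The final set is the \emph{pool} $P_a$.
Screening fits in $B_\ell$ rounds by Lemma~\ref{lem:screen}. Leftover spare interviews are unused.

\pt{Refinement ($B_\ell$ rounds).}
Interview each $f\in P_a$ exactly $q_\ell$ times, and call the sample mean $v_{a,f}$.

\pt{The plan.}
The plan consists of a \emph{shortlist} $S_a$ and a \emph{claim list} $C_a\subseteq S_a$, the latter
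sorted by decreasing $v_{a,f}$. If $m\le8n$, both contain every firm. Otherwise $S_a$ contains the
$2n$ firms of $P_a$ with the largest $v_{a,f}$, and
\begin{equation}\label{eq:claim}
C_a=\{f\in P_a:\ v_{a,f}>y_a+3\eps_\ell\},\qquad\text{where } y_a=\min_{f\in S_a}v_{a,f}.
\end{equation}
An agent competes for the firms on its claim list. It takes another shortlisted firm only if nobody
claims that firm.

\section{Centralized Learning}\label{sec:cent}

In the centralized algorithm, epoch $\ell$ lasts $2B_\ell$ rounds. At its end the coordinator runs
agent-proposing Gale--Shapley on the lists $C_a$, with firms ranking agents by $\hat u_{f,a}$. It
then takes the agents who exhausted their lists one at a time, and gives each a free firm from its
shortlist. Such a firm exists because $|S_a|\ge n$. The resulting matching is played throughout
epoch $\ell+1$. Any matching is played in epoch~$1$, and no firm ever defers.

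\begin{theorem}\label{thm:cent}
In every market and for every $T$, the centralized algorithm satisfies
\[
\max_aR_a(T)\le\Rmax(T)=O\!\left(\frac{n\log n}{\Delta^2}+\frac{m\log(n/\Delta)}{\Delta}\right).
\]
Almost surely, $M_t=\mu$ for all large $t$.
\end{theorem}

\begin{proof}[Proof Sketch]
Pools have size $O(n)$. Comparisons within pools therefore become reliable at scale $\Delta$ after
about $n\Delta^{-2}\log n$ rounds, which may be long before screening can find $\mu(a)$. If screening
drops $\mu(a)$, then the pool contains $2n$ firms that are almost as good. The threshold
in~\eqref{eq:claim} is then so high that $a$ claims only firms it truly prefers to $\mu(a)$. By
stability, these claims cannot displace any agent from its own partner in $\mu$. Every agent thus
loses $O(\eps_\ell)$ per round, and nothing once $5\eps_\ell<\Delta$. These losses sum to the second
term. Appendix~\ref{app:cent} gives the full proof.
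\end{proof}

\section{Decentralized Learning}\label{sec:dec}

Plans are computed locally, so only the matching procedure has to be distributed. The first
$2B_\ell$ rounds of epoch $\ell$ are now grouped into \emph{steps} of three rounds. They are followed
by a \emph{check}, whose rounds are numbered $0,\dots,m+2$. The check decides whether the market
restarts with the new plans. The period between consecutive restarts is a \emph{run}. The use of
deferral to reopen a doubtful rejection, and of a common restart triggered by local evidence, comes
from~\cite{MWXBH}. Here the trigger travels through interviews, so public vacancies are not needed.

\subsection{The Firms' Deferral Policy}

The \emph{occupant} of a firm $f=f_j$ is the agent it hired most recently in the current run. The
occupant is a \emph{guest} if $f$ first hired it in round~3 of a step. Whenever $f$ hires $b$ and
refuses $a$ in round~1 or~2 of a step, it stores the \emph{record} $(a,b)$. The firm hires its
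empirically best applicant, except that it defers
\begin{itemize}
\item[(D1)] in round 1 of a step, if its occupant is a guest and another agent applies;
\item[(D2)] in round 3 of a step, if it has an occupant and another agent applies;
\item[(D3)] in check round $0$, if $\hat u_{f,a}>\hat u_{f,b}$ for some record $(a,b)$;
\item[(D4)] in check round $m+1$, if in check round $j$ it interviewed an agent other than its
occupant.
\end{itemize}
If it receives no application in check round $m+2$, it forgets its occupant and its records.

\subsection{Coordinated Algorithm without Public Feedback}

An agent who is hired becomes \emph{seated} at the hiring firm. In epoch~1 nobody applies, so all
agents are unseated at the first check.

\hd{Algorithmic Design: Steps.}
A seated agent applies to its seat in every round. If refused in round~1 or~2, it becomes unseated
and waits for the next step. It ignores a refusal in round~3. An agent $a$ that begins a step
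unseated acts as follows.
\begin{itemize}
\item If some firm of $C_a$ has not received its application in this run, it applies to the first
such firm in round~1. If refused, it applies there once more in round~2. We call it a
\emph{claimant}.
\item Otherwise it applies only in round~3, as a guest. It then draws a firm uniformly from those in
$S_a$ that have not received its application in this run.
\end{itemize}

\hd{Algorithmic Design: Checks.}
An agent begins the check \emph{alarmed} if it is unseated, or if its new plan differs from the one
it is using.
\begin{itemize}
\item In rounds $0,\dots,m+1$, seated agents apply to their seats and unseated agents do not apply.
A refused agent keeps its seat and becomes alarmed.
\item In round $j\in\{1,\dots,m\}$, every alarmed agent spends its spare interview on $f_j$. No other
spare interviews take place during the check.
\item In round $m+2$, an agent that is not alarmed applies to its seat. An alarmed agent abstains,
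gives up its seat, forgets its past applications and adopts its new plan.
\end{itemize}

\hd{Regret Guarantee.}

\begin{theorem}\label{thm:dec}
In every market, for every $T$ and every agent $a$, the decentralized algorithm satisfies
\[
R_a(T)=O\bigl(\Phi(\Delta)+n\log(2/\delta)\bigr),\qquad
\Rmax(T)=O\bigl(\Phi(\Delta)+n^2\log(2/\delta)\bigr).
\]
In particular, both are $O(\Phi(\delta))$. Almost surely, $M_t=\mu$ for all large $t$.
\end{theorem}

\begin{proof}[Proof Sketch]
A check alarms everyone or no one, and in the second case every agent stays matched. A run survives
a check only if the plans are unchanged and its past rejections agree with the current estimates. The
centralized analysis therefore applies whenever an agent is hired. An agent is unmatched for $O(n)$
rounds per run in expectation, because it tries at most $n$ firms and each of the at most $n^2$
guest applications hits its seat with probability at most $1/n$. The expected number of runs is
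$O(\log(2/\delta))$. Appendix~\ref{app:dec} gives the full proof.
\end{proof}

\hd{Conclusion.}
With two interviews per round, the $\Delta^{-2}$ cost of learning a stable matching is governed by
the number of agents. Each additional firm costs only $\Delta^{-1}\log(n/\Delta)$, with or without
a coordinator. Appendices~\ref{app:low}, \ref{app:rel} and~\ref{app:open} treat optimality, related
work and the remaining gaps.

\appendix

\section{General Notation and Lemmas for the Regret Analysis}\label{app:gen}

Since $4\le\lambda_\ell\le\lambda_{\ell+1}\le\lambda_\ell+3$ and $m\ge n$, we have
\begin{equation}\label{eq:par}
4B_\ell\le B_{\ell+1}\le7B_\ell,\qquad
q_\ell\ge\max\Bigl\{\frac{225\lambda_\ell}{\eps_\ell^2},\ \frac{B_\ell}{16n}\Bigr\},\qquad
n^2e^{-\lambda_\ell}\le8^{-\ell}.
\end{equation}
In this appendix, pools and plans are those computed in epoch $\ell$, and we write $\eps=\eps_\ell$
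and $\lambda=\lambda_\ell$.

\subsection{Screening and Refinement}

For a set $Q$ of at least $2n$ firms, let $z_a(Q)$ be the $2n$-th largest of the means $u_{a,f}$,
$f\in Q$. If $m>8n$, then $4n<|P_a|\le8n$. Otherwise $P_a=\FI$.

\begin{lemma}\label{lem:screen}
Let $m>8n$. Screening takes at most $B_\ell$ rounds. With probability at least $1-8\cdot8^{-\ell}$,
every agent $a$ satisfies
\begin{equation}\label{eq:screen}
z_a(P_a)\ge z_a(\FI)-\eps,\qquad\text{and}\qquad
\mu(a)\notin P_a\ \Longrightarrow\ z_a(P_a)\ge u_a^*-\eps .
\end{equation}
\end{lemma}

\begin{proof}
Stage $r$ has $\lceil m/2^r\rceil\le2m/2^r$ firms, each interviewed at most
$33(16/9)^r(\lambda+r)/\eps^2$ times. The total is at most
\[
\frac{66m}{\eps^2}\sum_{r\ge0}(8/9)^r(\lambda+r)=\frac{66m(9\lambda+72)}{\eps^2}\le B_\ell .
\]

Fix $a$. Call a firm of $Q_r$ \emph{marked} if it is $\mu(a)$ or one of $a$'s true best $2n$ firms in
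$Q_r$. Call stage $r$ \emph{good} if no marked firm is underestimated by more than $e_r$, and at most
$|Q_r|/4$ firms are overestimated by more than $e_r$. Given $Q_r$, each one-sided error has
probability at most $e^{-\lambda-r}$ by Hoeffding's inequality. A union bound and Markov's inequality
show that the stage fails to be good with probability at most $(2n+1+4)e^{-\lambda-r}$. The sum over
all stages and agents is at most $8n^2e^{-\lambda}\le8\cdot8^{-\ell}$.

Suppose a good stage drops a marked firm $g$. Then every survivor has sample mean at least
$u_{a,g}-e_r$. At least $|Q_r|/4\ge2n$ survivors are not overestimated by more than $e_r$, so
\[
z_a(Q_{r+1})\ge u_{a,g}-2e_r .
\]
Hence every good stage has $z_a(Q_{r+1})\ge z_a(Q_r)-2e_r$: either it keeps the best $2n$ firms, or
the display applies to one of them. A good stage that drops $\mu(a)$ also has
$z_a(Q_{r+1})\ge u_a^*-2e_r$. Since $\sum_r2e_r\le\eps$, both parts of~\eqref{eq:screen} follow.
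\end{proof}

Let $A_\ell(x)$ be the event that for every $a$ and every $f\in P_a$ we have $|v_{a,f}-u_{a,f}|<x$,
and $|\hat u_{f,a}-u_{f,a}|<x$ \emph{at all times} after the refinement of epoch $\ell$.

\begin{lemma}\label{lem:acc}
Under either algorithm, $\Pr(A_\ell(x)^c)\le32n^2e^{-2q_\ell x^2}$.
\end{lemma}

\begin{proof}
Generate the agents' samples in advance, indexed by pair and round. Independently, generate for each
pair a sequence of firm-side samples, to be revealed one per interview. The pools depend only on the
agents' screening samples. Conditioning on the pools therefore affects neither the refinement samples
nor the firm-side sequences. There are at most $8n^2$ pairs with $f\in P_a$.

For each such pair, the condition on $v_{a,f}$ fails with probability at most $2e^{-2q_\ell x^2}$.
After refinement, $\hat u_{f,a}$ is always the average of the first $s$ terms of its sequence, for
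some $s\ge q_\ell$. Let $Y_s$ be the centered sum of those terms. By Hoeffding's lemma,
$\exp(4xY_s-2x^2s)$ is a supermartingale. If $Y_s\ge xs$ for some $s\ge q_\ell$, it reaches
$e^{2q_\ell x^2}$. By Ville's inequality this has probability at most $e^{-2q_\ell x^2}$. The lower
tail is symmetric, and a union bound finishes the proof.
\end{proof}

Let $E_\ell$ be the event that $A_\ell(\eps_\ell)$ holds and, if $m>8n$, that \eqref{eq:screen} holds
for all agents. Put $G_\ell=E_\ell\cap A_\ell(\Delta/2)$. The two lemmas and~\eqref{eq:par} give
\begin{equation}\label{eq:prob}
\Pr(E_\ell^c)\le9\cdot8^{-\ell},\qquad
\Pr(G_\ell^c)\le9\cdot8^{-\ell}+\min\bigl\{1,\ 32n^2e^{-B_\ell\Delta^2/(32n)}\bigr\}.
\end{equation}

\subsection{Claims Do Not Displace Stable Partners}

Put $\rho_\ell=5\eps_\ell$ if $5\eps_\ell\ge\Delta$, and $\rho_\ell=0$ otherwise.

\begin{lemma}\label{lem:plan}
On $G_\ell$, the following hold for every agent $a$.
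\begin{itemize}
\item[(i)] If $\mu(a)\in C_a$, then every firm $f$ that precedes it on $C_a$ has $u_{a,f}>u_a^*$.
\item[(ii)] If $\mu(a)\notin C_a$, then every $f\in C_a$ has $u_{a,f}>u_a^*$, and every $f\in S_a$
has $u_{a,f}\ge u_a^*-\rho_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\mu(a)\in P_a$. By (G1) and $A_\ell(\Delta/2)$, any $f\in P_a$ with $u_{a,f}<u_a^*$ has
$v_{a,f}<v_{a,\mu(a)}$. The list $C_a$ is an initial segment of $P_a$ sorted by $v_{a,\cdot}$. This
proves (i), and the first assertion of (ii) in this case. If $\mu(a)\in P_a\setminus C_a$, then
$m>8n$ and $v_{a,\mu(a)}\le y_a+3\eps$, so $u_a^*\le y_a+4\eps$.

Suppose instead that $\mu(a)\notin P_a$. On $A_\ell(\eps)$, the $2n$-th largest estimate $y_a$ is
within $\eps$ of $z_a(P_a)$. Thus \eqref{eq:screen} gives $u_a^*\le y_a+2\eps$, and every $f\in C_a$
has $u_{a,f}>v_{a,f}-\eps>y_a+2\eps\ge u_a^*$.

In both cases of (ii) we have $u_a^*\le y_a+4\eps$. Each $f\in S_a$ therefore has
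$u_{a,f}\ge y_a-\eps\ge u_a^*-5\eps$. If $5\eps<\Delta$, then (G1) strengthens this to
$u_{a,f}\ge u_a^*$.
\end{proof}

\begin{definition}[Justified claim process]
In a \emph{claim process}, each agent $a$ claims the firms of $C_a$ one at a time, in order. It moves
past a firm exactly when it \emph{loses} there to another agent who is claiming that firm. An agent
with no firm left is \emph{exhausted}. The process is \emph{finished} when no firm has two
claimants. It is \emph{$\ell$-justified} if it uses the plans of epoch $\ell$ and, whenever $a$ loses
to $b$ at $f$, the inequality $\hat u_{f,b}\ge\hat u_{f,a}$ holds at some time after the refinement
of epoch $\ell$.
\end{definition}

The next proof adapts the first-rejection argument of Gale and Shapley~\cite{GS}.

\begin{lemma}\label{lem:safe}
On $G_\ell$, in any $\ell$-justified claim process, every firm $f$ claimed by an agent $a$ has
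$u_{a,f}\ge u_a^*$. If $a$ is exhausted, every $f\in S_a$ has $u_{a,f}\ge u_a^*-\rho_\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:plan}, it suffices to show that no agent loses at its partner in $\mu$. Consider an
earliest such loss, in which $a$ loses to $b$ at $f=\mu(a)$. Agent $b$ has not moved past $\mu(b)$,
and $f\ne\mu(b)$. So either $f$ precedes $\mu(b)$ on $C_b$, or $\mu(b)\notin C_b$. In both cases
Lemma~\ref{lem:plan} gives $u_{b,f}>u_b^*$, and (G2) gives $u_{f,b}\le u_{f,a}-\Delta$. Since
$f\in P_a\cap P_b$, the event $A_\ell(\Delta/2)$ forces $\hat u_{f,b}<\hat u_{f,a}$ at all times
after the refinement. This contradicts justification.
\end{proof}

\begin{lemma}\label{lem:exact}
Suppose that $5\eps_\ell<\delta$ and $E_\ell$ holds. Then the following are true.
\begin{itemize}
\item[(i)] If $m\le8n$, then $C_a$ is $a$'s true preference list. Otherwise $S_a$ is the set of its
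true best $2n$ firms, and $C_a$ lists its true best $2n-1$ firms in the true order.
\item[(ii)] At all times after the refinement, each firm $f$ orders the agents $a$ with $f\in P_a$
correctly.
\item[(iii)] Every finished $\ell$-justified claim process ends at $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
All estimates covered by $A_\ell(\eps)$ are correctly ordered, since $2\eps<\delta$. This gives (ii),
and (i) for $m\le8n$. For $m>8n$, \eqref{eq:screen} forces $z_a(P_a)=z_a(\FI)$. So $P_a$ contains the
true best $2n$ firms, and these form $S_a$. The best $2n-1$ of them have
$v_{a,f}-y_a>\delta-2\eps>3\eps$. This proves (i).

By (ii), the best agent that ever claims a firm never loses there. Hence, at the end, every firm that
was ever claimed is held by the best agent who claimed it. Each list has at least $n$ entries, and
$n-1$ rivals cannot hold $n$ firms, so nobody is exhausted. By (i), each agent has claimed every firm
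that it prefers to its final one. The final matching is therefore stable. Since $\eps<\Delta/2$, the
event $G_\ell$ holds, and Lemma~\ref{lem:safe} shows that every agent does at least as well as in
$\mu$. As $\mu$ is agent-optimal, the two matchings coincide.
\end{proof}

\subsection{Summing over Epochs}

\begin{lemma}\label{lem:sum}
If epoch $\ell$ has length $L_\ell\le3B_\ell$, then
$L_1+\sum_{\ell\ge1}L_{\ell+1}\bigl(\rho_\ell+\Pr(G_\ell^c)\bigr)=O(\Phi(\Delta))$.
\end{lemma}

\begin{proof}
We have $L_1=O(m\log n)$ and $L_{\ell+1}\le21B_\ell$. Since $\lambda_\ell=O(\log n+\ell)$,
\[
\sum_\ell B_\ell8^{-\ell}=O(m\log n),\qquad
\sum_\ell B_\ell\rho_\ell=9000\,m\sum_{\ell:\,2^\ell\le5/\Delta}\lambda_\ell2^\ell
=O\Bigl(\frac{m\log(n/\Delta)}{\Delta}\Bigr).
\]
For the last term of~\eqref{eq:prob}, put $D=32n/\Delta^2$ and $\phi(x)=\min\{1,32n^2e^{-x/D}\}$. The
function $\phi$ is nonincreasing. With $B_0=0$ we have $B_\ell\le\frac43(B_\ell-B_{\ell-1})$, so
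\[
\sum_\ell B_\ell\phi(B_\ell)\le\frac43\int_0^\infty\phi(x)\,dx
=\frac43D\bigl(1+\log(32n^2)\bigr)=O\Bigl(\frac{n\log n}{\Delta^2}\Bigr).\qedhere
\]
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:cent}}\label{app:cent}

\begin{proof}[Proof of Theorem~\ref{thm:cent}]
The Gale--Shapley execution at the end of epoch $\ell$ is a finished $\ell$-justified claim process.
On $G_\ell$, Lemma~\ref{lem:safe} bounds the loss of every agent by $\rho_\ell$ in each round of
epoch $\ell+1$. A loss never exceeds $1$. Hence $\Rmax(T)$ is at most the sum in
Lemma~\ref{lem:sum}. By~\eqref{eq:prob} and the Borel--Cantelli lemma, almost surely $E_\ell$ holds
for all large $\ell$. Lemma~\ref{lem:exact}(iii) then gives convergence to $\mu$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:dec}}\label{app:dec}

\subsection{Steps and Checks}

A run starts with no seats, occupants or records. The first two lemmas below are deterministic, and
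hold by a joint induction over the steps and checks of the run.

\begin{lemma}\label{lem:step}
In every run:
\begin{itemize}
\item[(i)] After each step, a firm that has received an application has exactly one seated agent,
namely its occupant.
\item[(ii)] The claimants follow a claim process. Each loss of $a$ to $b$ is stored as a record
$(a,b)$, and every guest is exhausted.
\item[(iii)] Each agent begins at most $n$ steps unseated. After $n^2$ steps, all agents are seated
and are hired in every round of every later step of the run.
\item[(iv)] Every guest application is drawn from more than $n$ firms.
\end{itemize}
\end{lemma}

\begin{proof}
Consider one firm during one step. If no new claimant arrives, its occupant, if any, is the only
applicant in rounds 1 and~2 and is hired in both. If new claimants arrive and the occupant is a
guest, then (D1) unseats the guest. The claimants return in round~2 and one of them is hired. If new
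claimants arrive and there is no guest, the firm hires a claimant in both rounds.

In each case, a claimant abandons the firm only after a round in which another claimant was hired
there, and that round creates a record. In round~3, an occupied firm keeps its occupant by (D2). An
unoccupied firm with applicants seats one of them. This proves (i) and (ii).

By (i), an agent that begins a step unseated has so far applied only to firms at which other agents
are seated. There are at most $n-1$ of these. If $m\le8n$, its claim list therefore has an untried
firm, so there are no guests. If $m>8n$, at least $n+1$ firms of $S_a$ are untried, which proves
(iv). The agent tries one new firm in each step that it begins unseated, so there are at most $n$
such steps. Thus at most $n^2$ steps begin with someone unseated. Once all agents are seated, no firm
has two applicants and steps change nothing. This proves (iii).
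\end{proof}

\begin{lemma}\label{lem:check}
A check restarts the market if some agent is unseated, some plan has changed, or some firm satisfies
\textup{(D3)}. In that case all seats, occupants and records are cleared, and all agents adopt their
new plans. Otherwise the run continues, and every agent is hired in every round of the check.
\end{lemma}

\begin{proof}
A firm with a record has a seated agent, who is alarmed if the firm defers under (D3). So in each of
the three cases, some agent $x$ is alarmed after round~$0$. It interviews $f_j$ in round $j$ for
every $j$. By (D4), every other seated agent is refused in round $m+1$. Unseated agents are alarmed
from the start. Thus all agents abstain in round $m+2$, and all firms clear their state. If none of
the three cases occurs, nobody is alarmed after round~$0$. Then no spare interview takes place and no
firm defers.
\end{proof}

\begin{lemma}\label{lem:just}
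Consider the run in progress during epoch $\ell+1$, up to the end of that epoch. It uses the plans of
epoch $\ell$. Every record $(a,b)$ of a firm $f$ satisfies $\hat u_{f,b}\ge\hat u_{f,a}$ at some time
after the refinement of epoch $\ell$. In particular, the claim process is $\ell$-justified.
\end{lemma}

\begin{proof}
A record created in epoch $\ell+1$ satisfies the inequality when it is created. If the check of epoch
$\ell$ caused a restart, there are no other records, and the new plans were adopted. Otherwise
Lemma~\ref{lem:check} shows that the plans in use equal the new ones, and that every older record
satisfied the inequality in round~$0$ of that check.
\end{proof}

\subsection{Bounding the Number of Runs}

\begin{lemma}\label{lem:runs}
The total number $N$ of runs satisfies $\E N=O(\log(2/\delta))$.
\end{lemma}

\begin{proof}
Epoch $\ell$ contains $2B_\ell/3\ge n4^\ell$ steps. By Lemma~\ref{lem:step}(iii),
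\begin{equation}\label{eq:seated}
\text{all agents are seated at the check of epoch $\ell$ whenever $\ell\ge2$ and $4^\ell\ge n$.}
\end{equation}
Let $\ell_0=O(\log(2/\delta))$ be the first index with $5\eps_{\ell_0}<\delta$. Fix $\ell\ge\ell_0$,
assume $E_\ell\cap E_{\ell+1}$, and consider the check of epoch $\ell+1$.

Since $2^\ell>5/\delta\ge n$, all agents are seated by~\eqref{eq:seated}. By
Lemma~\ref{lem:exact}(i), no plan has changed. By Lemmas~\ref{lem:just} and~\ref{lem:exact}(ii),
every record $(a,b)$ of a firm $f$ has $u_{f,b}>u_{f,a}$, and the current estimates agree with this
order. So (D3) does not apply, and there is no restart. Hence
$\E N\le\ell_0+2\sum_\ell\Pr(E_\ell^c)\le\ell_0+3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

\begin{proof}
We bound the losses of hired and of unmatched agents separately.

\emph{Hired agents.} An agent hired in epoch $\ell+1$ is either a claimant at the firm it claims or
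an exhausted agent at a shortlisted firm. On $G_\ell$, Lemmas~\ref{lem:just} and~\ref{lem:safe} bound
all such losses by $\rho_\ell$. Epoch $\ell$ has length $2B_\ell+m+3\le3B_\ell$. By
Lemma~\ref{lem:sum}, hired agents and the whole of epoch~1 contribute $O(\Phi(\Delta))$ to both $R_a$
and $\Rmax$.

\emph{Unmatched agents during checks.} By~\eqref{eq:seated}, only $O(\log n)$ checks begin with an
unseated agent. They last $O(m\log n)$ rounds in total. In any other check, an agent can be unmatched
only in rounds $0$, $m+1$ and $m+2$, and only if the check ends a run. This accounts for at most $3N$
rounds.

\emph{Unmatched agents during steps.} By Lemma~\ref{lem:step}(iii), each run has at most $3n^2$ step
rounds in which anyone is unmatched. Therefore $\Rmax(T)=O(\Phi(\Delta)+n^2\,\E N)$.

Now fix an agent $a$. In one run it begins at most $n$ steps unseated, and so it loses a seat at most
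$n$ times. These steps cover at most $6n$ rounds. In every other step $a$ stays seated, and it is
unmatched only if a guest applies to its seat in round~3. A run has at most $n^2$ guest draws. By
Lemma~\ref{lem:step}(iv), each draw selects $a$'s seat with conditional probability at most $1/n$.
The expected total number of such hits is thus at most $n\,\E N$. Therefore
$R_a(T)=O(\Phi(\Delta)+n\,\E N)$.

Lemma~\ref{lem:runs} now gives both bounds. They are $O(\Phi(\delta))$, because $\delta\le\Delta$ and
because $n\le2/\delta$ implies $n^2\log(2/\delta)\le4n/\delta^2$.

Finally, almost surely $N$ is finite and $E_\ell$ holds for all large $\ell$. The last run then
finishes, and it is $\ell$-justified for all large $\ell$. By Lemma~\ref{lem:exact}(iii) it ends at
$\mu$. By Lemmas~\ref{lem:step} and~\ref{lem:check}, this matching is realized in every later round.
\end{proof}

\section{Optimality of the Results}\label{app:low}

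The following bounds apply to every policy with two interviews per agent and round. The policy may
be centralized and randomized, and it may know $T$ and $\gamma$.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $2\le n\le m$,
$0<\gamma\le1/100$ and $T\ge m\gamma^{-2}\log(n/\gamma)$. Consider the Bernoulli markets that have a
unique stable matching, $\Delta\ge\gamma$ and $\delta\ge\gamma/(nm)$. For every policy,
\begin{itemize}
\item[(a)] one of these markets has
$\displaystyle\max_aR_a(T)\ge c\Bigl(\frac n{\gamma^2}+\frac{(m-n)\log(n/\gamma)}{\gamma}\Bigr)$;
\item[(b)] one of these markets has $\Rmax(T)\ge c\,\Phi(\gamma)$.
\end{itemize}
If we also require $\Delta_0\ge\gamma$, both bounds hold with $\log(1/\gamma)$ in place of
$\log(n/\gamma)$.
\end{theorem}

Thus the minimax value of $\Rmax$ on this class is $\Theta(\Phi(\gamma))$. For individual regret,
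(a) is always within $O(\log n)$ of $\Phi(\gamma)$. It is within a constant factor if $m\ge n/\gamma$,
if $n$ is bounded, or if $\gamma$ is fixed and $m\ge2n$. On this class
$n\log(2/\delta)=O(m\log(n/\gamma))$, so these statements about individual regret also hold for
decentralized policies.

\subsection{Change of Measure}

Fix a policy and an integer $\tau\le T$. Let $N_{a,f}$ count the interviews of the pair $(a,f)$ in
the first $\tau$ rounds, so that $\sum_fN_{a,f}\le2\tau$. Let $\nu,\nu'$ be Bernoulli markets with
means in $[\frac14,\frac34]$. Suppose they differ only on a set $D$ of pairs, by at most $4\gamma$ in
each mean. For any $[0,1]$-valued function $Z$ of the first $\tau$ rounds,
\begin{equation}\label{eq:kl}
\kl(\E_\nu Z,\E_{\nu'}Z)\le400\gamma^2\sum_{(a,f)\in D}\E_\nu N_{a,f},
\end{equation}
where $\kl$ is the binary relative entropy. Indeed, by data processing and the chain rule, the left
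side is at most the sum, over all distributions, of the expected number of draws under $\nu$ times
the divergence of one draw~\cite{GMS}. An interviewed pair yields at most four draws in a round,
including rewards. Each has divergence at most $\frac{16}3(4\gamma)^2$.

By joint convexity of $\kl$, inequality~\eqref{eq:kl} remains true when both arguments and the right
side are averaged over a random choice of $(\nu,\nu',Z)$; this is the approach to Fano's inequality
in~\cite{Fano}. We write $p$ and $q$ for the averaged arguments, and use the standard bounds
\[
\kl(p,q)\ge2(p-q)^2,\qquad \kl(p,q)\ge p\log(1/q)-\log2 .
\]

To remove ties, fix distinct numbers $\xi_{a,f}\in[0,\gamma)$ that are multiples of $\gamma/(nm)$.
The markets below add $\xi_{a,f}$ and a bonus $\beta_{a,f}\in\{0,2\gamma,4\gamma\}$ to a base value.
Unspecified bonuses are zero. All these markets have means in $[\frac14,\frac34]$ and
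$\delta\ge\gamma/(nm)$. Each value of $\tau$ chosen below lies in $[1,T]$.

\subsection{The Cost of Competition for Good Firms}

Let $h=\lfloor n/2\rfloor$, and call $f_1,\dots,f_h$ \emph{good}. For a partial matching $W$ between
$\{1,\dots,h\}$ and $\{h+1,\dots,n\}$, define a market $\nu_W$ as follows. Set
$\beta_{a_k,f_k}=2\gamma$ for $k\le n$, and $\beta_{a_j,f_i}=\beta_{a_i,f_j}=4\gamma$ for
$(i,j)\in W$. Put
\[
u_{f,a}=\tfrac13+\beta_{a,f}+\xi_{a,f},\qquad
u_{a,f}=u_{f,a}+\tfrac13\mathbf 1\{f\text{ is good}\}.
\]
Match $a_k$ to $f_k$, and then exchange the partners of $a_i$ and $a_j$ for every $(i,j)\in W$. Each
good firm and its partner are each other's first choice. Once they are removed, the same holds for
the other matched pairs. So this is the unique stable matching, and $\Delta_0\ge\gamma$.

Let $H(W)$ be the set of $h$ agents whose stable partners are good. Such an agent never has a
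negative loss. It loses at least $1/4$ in each round in which it is not at a good firm.

\begin{lemma}\label{lem:low1}
Some $\nu_W$ has $\max_aR_a(T)=\Omega(n/\gamma^2)$.
\end{lemma}

\begin{proof}
Let $\tau=\lfloor h/(3200\gamma^2)\rfloor$, and suppose that all regrets in all these markets are
below $\tau/16$. Let $Z_k$ be the fraction of the first $\tau$ rounds that $a_k$ spends at good
firms. Then $\E_{\nu_W}Z_k>3/4$ whenever $a_k\in H(W)$.

Choose $i\le h$ and $j\in\{h+1,\dots,n\}$ uniformly and independently. Apply~\eqref{eq:kl} to
$(\nu_\emptyset,\nu_{\{(i,j)\}},Z_j)$. Then $q>3/4$. Since $\sum_kZ_k\le h$, we also have
$p<(h/4)/(n-h)\le1/4$. So $\kl(p,q)>1/2$. The two markets differ only on $(a_j,f_i)$ and $(a_i,f_j)$.
Under $\nu_\emptyset$, each of these pairs is interviewed at most $2\tau/h$ times on average. Hence
$\kl(p,q)\le1600\gamma^2\tau/h\le1/2$, a contradiction.
\end{proof}

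\begin{lemma}\label{lem:low2}
Some $\nu_W$ has $\Rmax(T)=\Omega(n\log n/\gamma^2)$.
\end{lemma}

\begin{proof}
For $n<64$, use Lemma~\ref{lem:low1}. Otherwise let $w=\lceil h/2\rceil\ge16$ and
$\tau=\lfloor h\log w/(12800\gamma^2)\rfloor$. Suppose that $\Rmax(T)<\tau/8$ in every $\nu_W$. Let
$Z_W$ be the fraction of the first $\tau$ rounds in which the set of agents at good firms equals
$H(W)$. In any other round, some member of $H(W)$ is not at a good firm. Thus $\E_{\nu_W}Z_W>1/2$.

Choose $W'$ uniformly among the partial matchings of size $w$, and delete a uniform edge $(i,j)$ to
obtain $W$. Apply~\eqref{eq:kl} to $(\nu_W,\nu_{W'},Z_W)$, so that $p>1/2$. For fixed $W'$, the $w$
possible sets $H(W)$ are distinct, so the corresponding $Z_W$ sum to at most $1$. Hence $q\le1/w$ and
\[
\kl(p,q)>\tfrac12\log w-\log2\ge\tfrac14\log w .
\]
Given $W$, the indices $i$ and $j$ are independent and uniform on sets of size at least $h/2$. Under
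$\nu_W$, each of the two changed pairs is therefore interviewed at most $4\tau/h$ times on average.
Hence $\kl(p,q)\le3200\gamma^2\tau/h\le\frac14\log w$, a contradiction.
\end{proof}

\subsection{The Cost of Searching among Vacant Firms}

In the next family, an agent may or may not have a slightly better alternative to a contested firm.
Wrongly denying it the contested firm costs it about $\gamma$. Wrongly granting it the firm costs a
rival a constant. This asymmetry produces the factor $\log(1/\gamma)$.

\begin{lemma}\label{lem:low3}
Let $m>n$ and $d\in\{1,n-1\}$. Some market in the class of Theorem~\ref{thm:low} has
\[
\max_aR_a(T)=\Omega\bigl((m-n)\gamma^{-1}\log(d/\gamma)\bigr).
\]
For $d=1$, this market also has $\Delta_0\ge\gamma$.
\end{lemma}

\begin{proof}
Name the agents $a_1,\dots,a_{n-1},b$, and fix two firms $g,g'$. For an injection
$\sigma:\{1,\dots,n-1\}\to\FI\setminus\{g,g'\}$, set
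\[
\beta_{a_i,\sigma(i)}=4\gamma\quad(i\le n-1),\qquad
\beta_{a_i,g}=2\gamma\quad(i\le d),\qquad \beta_{b,g'}=2\gamma .
\]
The market $\nu_\sigma$ has $u_{a,f}=u_{f,a}=\frac13+\beta_{a,f}+\xi_{a,f}$, except that
$u_{b,g}=\frac34$ and $u_{g,b}=\frac14$. For $i\le d$, the market $\nu_{\sigma,i}$ is obtained by
setting $\beta_{a_i,\sigma(i)}=0$.

In $\nu_\sigma$, each $a_j$ and $\sigma(j)$ are each other's first choice. The unique stable matching
consists of these pairs and $(b,g)$. In $\nu_{\sigma,i}$, the pairs with $j\ne i$ remain. Now $g$ is
the first choice of $a_i$ and prefers $a_i$ to $b$. The unique stable matching therefore contains
$(a_i,g)$ and $(b,g')$.

Condition (G1) holds with gap $\gamma$ in both markets. Condition (G2) concerns only the pair $(b,g)$
in $\nu_{\sigma,i}$, where the difference is at least $1/12$. If $d=1$, each matched firm's value for
its partner differs from all its other values by at least $\gamma$, and likewise for the agents. So
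$\Delta_0\ge\gamma$ in that case.

Let $\tau=\lfloor(m-n)\log(d/\gamma)/(3200\gamma^2)\rfloor$, and suppose that all regrets in all
these markets are below $\gamma\tau/2$. Let $Z_i$ be the fraction of the first $\tau$ rounds that
$a_i$ spends at $g$. In $\nu_{\sigma,i}$, agent $a_i$ loses at least $\gamma$ whenever it is not at
$g$, so $\E_{\nu_{\sigma,i}}Z_i>1/2$. In $\nu_\sigma$, agent $b$ loses at least $1/3$ whenever it is
not at $g$, so $\sum_i\E_{\nu_\sigma}Z_i\le2\gamma$.

Choose $\sigma$ and $i\le d$ uniformly and independently, and apply~\eqref{eq:kl} to
$(\nu_{\sigma,i},\nu_\sigma,Z_i)$. Then $p>1/2$ and $q\le2\gamma/d$. Since $d/\gamma\ge100$,
\[
\kl(p,q)\ge\tfrac12\log\frac d{8\gamma}>\tfrac14\log\frac d\gamma .
\]
Given $i$ and the other values of $\sigma$, the firm $\sigma(i)$ is uniform on $m-n$ firms, and
$\nu_{\sigma,i}$ does not depend on it. The one changed pair is thus interviewed at most
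$2\tau/(m-n)$ times on average. Hence
$\kl(p,q)\le800\gamma^2\tau/(m-n)\le\frac14\log(d/\gamma)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For (a), take the larger of the bounds in Lemma~\ref{lem:low1} and in Lemma~\ref{lem:low3} with
$d=n-1$. For (b), use Lemma~\ref{lem:low2} in place of Lemma~\ref{lem:low1}, together with
$\Rmax\ge\max_aR_a$. If $m\ge2n$, then $m-n\ge m/2$. If $m<2n$, the second term of $\Phi$ is at most
a constant times the first. The last assertion follows in the same way with $d=1$.
\end{proof}

\subsection{The Previously Stated Lower Bound}\label{app:earlier}

Appendix~I.1 of~\cite{MWXBH} states a lower bound of $\Omega(nm\Delta^{-2})$ and conjectures that the
true dependence on the market size is $nm^2$. The markets $\nu_W$ show that a constant gap is possible
for all $n$ and $m$. For a constant gap, Theorem~\ref{thm:cent} gives regret $O(m\log n)$, so neither
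statement holds. The argument in~\cite{MWXBH} charges an application, and with it regret, to each
comparison needed to certify stability. Interviews supply these comparisons without applications, and
all $n$ agents collect them in parallel.

\section{Related Work}\label{app:rel}

\hd{Interviews and free observations.}
The model and the first bounded-regret guarantees for it are due to Mirfakhar et al.~\cite{MWXBH}, as
is the split between one interview for applying and one for exploring. Their examples of convergence
to a stable matching that is not agent-optimal, and of the need for public signals, do not conflict
with Theorem~\ref{thm:dec}. Our protocol restarts after any change of plan, and it lets firms react
to who interviews with them. For a single learner, Degenne, Garcelon and Perchet~\cite{DGP} obtained
bounded regret from free observations, with $1/\Delta$ dependence up to logarithms. They also use one
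epoch's free observations to choose the arms available in the next.

\hd{Matching without interviews.}
Analysis through valid rankings goes back to Liu, Mania and Jordan~\cite{LMJ}. Lemma~\ref{lem:plan}
extends that notion to lists that may omit the stable partner. The fact that only an agent's best $n$
firms matter is used in~\cite{KL,MWXBH}. A separation between a $\Delta^{-2}$ term for agents and a
$\Delta^{-1}$ term for firms, both multiplied by $\log T$, appears in~\cite{SBS,WL} for serial
dictatorship and in~\cite{KWL} for general markets. There, exploring a firm requires occupying it. In
our setting exploration is free, and regret comes from the matchings played while it is incomplete.
Lin et al.~\cite{LMMP} study the related conflicts between agents' stable shares that ties and near
ties create.

\hd{Selection and signaling.}
Our screening routine is median elimination~\cite{EMM} in its version for several arms~\cite{KS}.
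Lemma~\ref{lem:screen} adapts the usual analysis to track one designated firm. Signaling through
actions is standard in multi-player bandits~\cite{BP}. Chen, Gao and Zhang~\cite{CGZ} learn the
agent-optimal matching from accept/reject feedback under two-sided uncertainty. They allow arrivals
and departures, have no interviews, and obtain bounds logarithmic in $T$.

\section{Future Directions and Open Questions}\label{app:open}

\begin{itemize}
\item \textbf{The last logarithm.} The term $n\Delta^{-2}\log n$ is necessary for $\Rmax$. For
individual regret we prove only that $n\Delta^{-2}$ is necessary, and we do not know whether a policy
can save the logarithm by spreading losses across agents.
\item \textbf{Dependence on the smallest gap.} The decentralized bounds of~\cite{MWXBH} for
$\alpha$-reducible markets, a class with a unique stable matching, do not involve $\delta$. Our bound
improves on $n^3m^2\Delta^{-2}$ unless $\log(1/\delta)$ is of order $n^2m^2\Delta^{-2}$ or larger.
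Can the additive term in Theorem~\ref{thm:dec} be removed?
\item \textbf{Coordination and incentives.} Our decentralized algorithm is coordinated in the sense
of~\cite{MWXBH}, and it assumes that all participants follow the protocol. We make no claim about
coordination-free algorithms or incentive compatibility.
\end{itemize}

\end{document}
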